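# Quantum Illumination with an Imprecise Target Library: A Two-Thirds Law at High Loss and High Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gaussian quantum illumination (GQI) probes a scene with one beam of a two-mode squeezed vacuum and measures the return jointly with the other beam. At high loss, high background and low brightness, it classifies any finite library of exactly known targets with four times the error exponent of coherent-state illumination (CI). We ask how precisely the library must be known, using the worst-case error probability in the limit of high loss and high background. If each template is uncertain within a compact star-shaped set scaled by $\epsilon$, and the brightness is $o(\epsilon^{4/3})$, the advantage is $4-C\epsilon^{2/3}+o(\epsilon^{2/3})$. We determine $C$ for all such shapes through a multimode extension of logarithmic capacity. For disjoint spherical tolerances of a common radius, we find the advantage exactly at every brightness. At low brightness, radii of 1% and 10% of the template spacing reduce it to 3.60 and 2.81. If a two-target library is disclosed only after the measurement, the worst-case advantage is exactly one.

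## I. Introduction

In 2008, Tan et al. [1] found that GQI detects a weak reflector in bright noise with four times the error exponent of CI. A receiver attaining that exponent appeared in 2017 [2], the exponent was later shown to be optimal [3], and correlation-to-displacement conversion gave a simpler way to reach it [4]. Cox, Zhuang, Shapiro and Guha [5] then extended the factor of four to any finite library of targets. Each target in their library is specified by a template, the exact vector of its return amplitudes in the modes of a spatial mode sorter.

Uncertain targets have been studied for detection, under Rayleigh fading [6] and for copy-by-copy measurements with an unknown phase [7]. In classification, uncertainty affects both members of every pair of targets. The closest-pair rule [8] used in [5] can fail for such composite hypotheses [9], [10]. The general characterization in [11] is a regularized divergence, which involves an optimization over arbitrarily many copies. To our knowledge, the effect of a template tolerance on the factor of four has not been calculated.

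In this paper we carry out that calculation at high loss and high background. A tolerance of size $\epsilon$ changes the CI exponent by a fraction $O(\epsilon)$. For star-shaped tolerances and brightness $o(\epsilon^{4/3})$, we show that the GQI exponent has a correction of order $\epsilon^{2/3}$, and we find its coefficient (Theorem 2). This loss can occur even when the tolerance costs CI nothing. Finite sampling does not reveal it, because every finite set of sample templates has advantage four by [5]. We also solve equal spherical tolerances exactly (Theorem 1). Finally, we show that a receiver which must measure before learning a two-target library has no worst-case advantage (Theorem 3).

Our derivation first turns the conversion of [4] into a two-sided comparison with displaced thermal states. Upper bounds on the error rest on Li's inequality [8], and lower bounds on the overlap argument of Nussbaum and Szkoła [12]. For spheres, the optimal exponent is reached by designing the receiver for more noise than is present, as in diagonal loading for robust beamforming [13]. For other shapes we analyze superpositions of the admissible states. This uses Chebyshev problems with a prescribed leading part, as in [14], and a norm construction from interpolation theory [15]. Theorem 3 is an error-exponent counterpart of the optimality of heterodyne estimation [16].

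## II. Problem Setup

We use the channel of [5]. A template is a point $x$ in the closed unit ball $B\subset\mathbb C^n$, and $\sqrt\kappa\,x$ is the vector called $\sqrt{\kappa^{(i)}}\vec C^{(i)}$ there. In each of $M$ frequency modes, the $n$ sorted return modes are

$$\hat b=\sqrt\kappa\,x\,\hat a_S+(I-\kappa xx^\dagger)^{1/2}\hat a_B, \tag{1}$$

where the modes $\hat a_B$ are thermal with mean photon number $N_B$. In CI, the signal $\hat a_S$ is in a coherent state of amplitude $\sqrt{N_S}$. In GQI, it is half of a two-mode squeezed vacuum of brightness $N_S>0$, and the idler is stored ideally.

A library consists of $J\ge2$ disjoint nonempty compact sets $S_j\subset B$. Let $\delta$ be the least distance between two of them. The template is unknown and is the same in all $M$ modes, and the receiver must name the set containing it. Let $P_Q$ and $P_C$ be the worst-case error probabilities for GQI and CI, minimized over all joint measurements. With $n$ and $J$ fixed, we define

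$$\xi_{Q/C}=\lim_{M\to\infty}\frac{-\ln P_{Q/C}}{M},\qquad \mathcal A=\lim_{N_B\to\infty}\lim_{\kappa\to0}\frac{\xi_Q}{\xi_C}. \tag{2}$$

Our results hold whether each limit is read as an upper or a lower limit.

For CI, one may heterodyne, average the outcomes, and choose the nearest set. An error requires the estimate of $x$ to be off by at least $\delta/2$, so $\xi_C\ge\kappa N_S\delta^2/[4(N_B+1)]$. Conversely, restrict to a closest pair and give the receiver the amplitudes drawn from the return's $P$-function. These have the circular Gaussian law $\mathcal{CN}(\sqrt{\kappa N_S}\,x,\,N_B(I-\kappa xx^\dagger))$. The classical Chernoff exponent of the pair is $\kappa N_S\delta^2/(4N_B)+O(\kappa^2)$. Hence, in the limit (2),

$$\xi_C\sim\frac{\kappa N_S\delta^2}{4N_B}. \tag{3}$$

## III. State of Light in the Combined Idler Modes

Put

$$E=\frac{M\kappa N_S(1+N_S)}{N_B},\qquad \tau_x^\nu=\mathbb E\,|\sqrt E z\rangle\langle\sqrt E z|,\quad z\sim\mathcal{CN}(x,\nu I/E). \tag{4}$$

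Thus $\tau_x^\nu$ is an $n$-mode displaced thermal state with $\nu$ noise photons per mode. Let $p_E(\nu)$ be the least worst-case error for classifying these states, and let $\Xi(\nu)=\lim_{E\to\infty}-E^{-1}\ln p_E(\nu)$, with the same convention on limits. Adding noise cannot help, so the Helstrom bound for a closest pair gives $\Xi(\nu)\le\Xi(0)\le\delta^2\le4$.

For $0<\nu<\mu$ we have $|z-x'|^2/\mu\le|z-x|^2/\nu+|x-x'|^2/(\mu-\nu)$. Therefore

$$\tau_x^\nu\le(\mu/\nu)^n\,e^{E|x-x'|^2/(\mu-\nu)}\,\tau_{x'}^\mu, \tag{5}$$

and the same inequality holds pointwise for the $P$-functions.

For small $\kappa$, one return–idler pair has a zero-mean Gaussian $P$-function in amplitudes $(y,w)\in\mathbb C^n\times\mathbb C$, with

$$\mathbb E\,yy^\dagger=\Gamma:=N_BI+\kappa(N_S-N_B)xx^\dagger,\quad \mathbb E\,yw=\sqrt{\kappa N_S(1+N_S)}\,x,\quad \mathbb E|w|^2=N_S.$$

Given $y$, the idler amplitude has mean $\sqrt{\kappa N_S(1+N_S)}\,y^\dagger\Gamma^{-1}x$ and variance $\nu_x=N_S+O(\kappa)$.

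Collect the $M$ vectors $y$ as the columns of $Y$. Pass the idlers through an interferometer whose first $n$ rows are $(YY^\dagger)^{-1/2}Y$. Given $Y$, the output amplitudes $(\sqrt E z,w')$ are independent, with

$$z\sim\mathcal{CN}(Gx,\nu_xI/E),\quad w'\sim\mathcal{CN}(0,\nu_xI_{M-n}),\quad G=\sqrt{N_B}\,(YY^\dagger/M)^{1/2}\Gamma^{-1}. \tag{6}$$

Fix $0<\nu''<N_S<\nu'$ and $\eta>0$. We take $N_B$ large, then $\kappa$ small, then $M$ large. All estimates are uniform in $x\in B$.

A physical receiver obtains $Y$ by heterodyning, which replaces $\Gamma$ by $\Gamma+I$. The matrix $G$ is then within any prescribed distance of $I$, except with probability $e^{-cM}$ for some $c>0$ independent of $\kappa$. That probability is at most $e^{-5E}$. Outside this event, (5) bounds the state of the first $n$ outputs by $e^{\eta E}\tau_x^{\nu'}$.

For the reverse comparison, consider the event

$$\|YY^\dagger/M-N_BI\|\le\kappa,\qquad \big||w'|^2/(M-n)-N_S\big|\le\kappa.$$

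Its probability at $x=0$ tends to one. On it, the log-likelihood ratio of $(Y,w')$ between $x$ and $0$ is $O(M\kappa^2)=O(\kappa E)$, because the first-order terms cancel.

Define a channel $\mathcal S$ as follows. It draws $(Y,w')$ from their law at $x=0$ conditioned on this event, prepares the corresponding coherent states, adjoins its $n$ input modes, and undoes the interferometer. Since $G=I+O(\kappa)$ on the event, (5) gives $\mathcal S(\tau_x^{\nu''})\le e^{\eta E}\rho_x^{\otimes M}$, where $\rho_x$ is the GQI state.

Neither conversion depends on the library. Together they give

$$e^{-\eta E}p_E(\nu'')\le P_Q\le e^{\eta E}p_E(\nu')+e^{-5E}. \tag{7}$$

Letting $\eta\to0$ and using (3),

$$\frac{4(1+N_S)}{\delta^2}\,\Xi(\nu')\le\mathcal A\le\frac{4(1+N_S)}{\delta^2}\,\Xi(\nu''), \tag{8}$$

with the lower limit on the left and the upper limit on the right.

Two bounds will be used to evaluate $\Xi$. The first is Li's theorem [8, Thm. 2]. It applies to $J$ positive matrices $T_j=\sum_k\lambda_{jk}Q_{jk}$, each with at most $L$ spectral projectors $Q_{jk}$, and states that

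$$\min_{\{\Pi_j\}}\sum_j\operatorname{Tr}T_j(1-\Pi_j)\le10(J-1)^2L^2\sum_{i<j}\sum_{k,l}\min(\lambda_{ik},\lambda_{jl})\operatorname{Tr}Q_{ik}Q_{jl}.$$

Let each $T_j$ now be a mixture of states $\tau_x^\nu$ with $x\in B$. All but $e^{-5E}$ of its trace lies at photon numbers $O(E)$, so its eigenvalues after the first $O(E^n)$ sum to at most $e^{-5E}$. Discarding them gives

$$\min_{\{\Pi_j\}}\sum_j\operatorname{Tr}T_j(1-\Pi_j)\le O(E^{2n})\sum_{i<j}\inf_{0<t<1}\operatorname{Tr}T_i^tT_j^{1-t}+Je^{-5E}. \tag{9}$$

Measurements form a weak-* compact convex set. By the minimax theorem, $p_E(\nu)$ is therefore at most the supremum of (9) over mixtures $T_j$ supported on $S_j$.

The second bound holds for any vectors $\phi_0,\phi_1$ and any $0\le\Pi\le1$:

$$|\langle\phi_1|\phi_0\rangle|\le\|\phi_1\|\,\|\Pi\phi_0\|+\|\phi_0\|\,\|(1-\Pi)\phi_1\|. \tag{10}$$

## IV. Exact Analysis for Spherical Tolerances

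Let each $S_j$ be a ball of radius $r>0$ about $v_j$. Let $D>2r$ be the least distance between centers, attained by $v_0$ and $v_1$. In the mode along $v_1-v_0$, let $W_{kl}$ be the squared overlap of the $k$th number state displaced to $\sqrt Ev_0$ and the $l$th displaced to $\sqrt Ev_1$. The overlap formula for two displaced thermal states reads

$$\sum_{k,l}a^kb^lW_{kl}=\frac1{1-ab}\exp\!\Big[-ED^2\frac{(1-a)(1-b)}{1-ab}\Big]. \tag{11}$$

For $\mu>\nu>0$, put $a=\sqrt{\mu/(1+\mu)}$ and

$$F(\mu)=\frac{1-a}{1+a}=\big(\sqrt{1+\mu}-\sqrt\mu\big)^2.$$

Use the minimum-error measurement for the nominal states $\tau_{v_j}^\mu$. By (9) at $t=1/2$ and (11) at $b=a$, its exponent on those states is at least $D^2F(\mu)$. By (5), its performance on the actual states gives

$$\Xi(\nu)\ge\max_{\mu>\nu}\Big[D^2F(\mu)-\frac{r^2}{\mu-\nu}\Big]. \tag{12}$$

The bracket tends to $-\infty$ as $\mu\downarrow\nu$ and to zero from above as $\mu\to\infty$. Fix a maximizer $\mu$. Its stationarity condition is

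$$\gamma:=\frac{D^2a}{(1+a)^2}=\frac{r^2\mu(1+\mu)}{(\mu-\nu)^2}. \tag{13}$$

For the converse, draw the template uniformly from the circle $v_j+re^{i\theta}(v_1-v_0)/D$, for $j=0,1$. Only the mode along $v_1-v_0$ carries information. Its two averaged states are diagonal in the respective displaced number bases, with eigenvalues

$$\pi_k=\mathbb E\Big[e^{-E|z|^2}\frac{(E|z|^2)^k}{k!}\Big],\qquad z\sim\mathcal{CN}(r,\nu/E).$$

Restrict $z$ to within $1/E$ of $r\mu/(\mu-\nu)=a\sqrt\gamma$. Stirling's formula then shows that, whenever $k/E\to\gamma$,

$$\pi_k\ge a^{2\gamma E}\,e^{Er^2/(\mu-\nu)-o(E)}.$$

Under the law proportional to $a^{k+l}W_{kl}$, differentiating (11) shows that $k$ and $l$ have mean $\gamma E+O(1)$ and variance $O(E)$. By Chebyshev's inequality, half of the mass lies on $O(E)$ pairs with $k,l=\gamma E+O(\sqrt E)$. One such pair satisfies

$$W_{kl}\ge a^{-2\gamma E}\,e^{-ED^2F(\mu)-o(E)}.$$

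Applying (10) to these two number states gives $p_E(\nu)\ge\frac14\min(\pi_k,\pi_l)W_{kl}$. Hence (12) is an equality. Its right side is continuous for $\nu\ge0$, because $F$ is uniformly continuous, so we may insert it in (8). At $\nu=0$, the substitution $a=\lambda^{-2}$ turns (13) into $\lambda^3+\lambda=D/r$ and the maximum into $r^2(\lambda^2-1)^2(\lambda^2+1)$. We have proved the following.

**Theorem 1.** *For tolerance balls in $B$ of common radius $r>0$ and least center spacing $D>2r$, and for every $N_S>0$, the advantage (2) is*

$$\mathcal A=\frac{4(1+N_S)}{(D-2r)^2}\max_{\mu>N_S}\Big[D^2\big(\sqrt{1+\mu}-\sqrt\mu\big)^2-\frac{r^2}{\mu-N_S}\Big]. \tag{14}$$

*If $\lambda>1$ solves $\lambda^3+\lambda=D/r$, then*

$$\lim_{N_S\to0}\mathcal A=\frac{4(\lambda+1)^2(\lambda^2+1)}{(\lambda^2+\lambda+2)^2}. \tag{15}$$

For $r/D=0.001$, $0.01$ and $0.1$, Eq. (15) gives $3.90$, $3.60$ and $45/16$. It tends to 2 as the balls come into contact.

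## V. Perturbative Analysis for Tolerances of General Shape

Now let $S_j=v_j+\epsilon K_j$, where the $v_j$ are distinct interior points of $B$ and the $K_j\subset B$ are nonempty and compact. For a polynomial $f$ on $\mathbb C^n$, write $f_m$ for its homogeneous part of degree $m$, and $\|f\|_K$ for its maximum modulus on $K$. We define

$$\begin{gathered}K^\sharp=\big\{z:\ |f_m(z)|^2\le\|f_m\|_B\,\|f\|_K\ \text{ for all } m \text{ and all } f \text{ with }\deg f\le m\big\},\\ c_K(\Delta)=\max_{z\in K^\sharp}|\Delta^\dagger z|^2.\end{gathered} \tag{16}$$

The set $K^\sharp$ is closed and contains $0$, and testing linear $f$ shows that it lies in $B$. For $Q$ homogeneous of degree $m$, we also use the Chebyshev seminorm

$$\|Q\|_*=\inf\{\|f\|_K:\ \deg f\le m,\ f_m=Q\}.$$

Fix any two classes, labeled $0$ and $1$. Put $\Delta=v_1-v_0$, $D=|\Delta|$, $\Lambda(\zeta)=\Delta^\dagger\zeta$ and $c_j=c_{K_j}(\Delta)$. Let $\psi_j(\zeta)$ be the vector $e^{\sqrt E\epsilon\,\zeta\cdot\hat a^\dagger}|0\rangle$ displaced by $\sqrt Ev_j$. It is the coherent state of the template $v_j+\epsilon\zeta$, scaled to have norm $e^{E\epsilon^2|\zeta|^2/2}$. Up to a constant phase,

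$$\langle\psi_1(\omega)|\psi_0(\zeta)\rangle=\exp\!\big[-\tfrac12ED^2+E\epsilon\Lambda(\zeta)-E\epsilon\overline{\Lambda(\omega)}+E\epsilon^2\omega^\dagger\zeta\big]. \tag{17}$$

Throughout this section, $E\to\infty$ before $\epsilon\to0$. Constants $C$ depend on neither.

### A. Upper bound on the error probability

We first split powers of $\Lambda$ into pieces whose sizes on $K$ and on $B$ have a small product. For homogeneous $Q$, put

$$\|Q\|_\sharp=\inf\sum_i\sqrt{\|Q^{(i)}\|_B\|Q^{(i)}\|_*},$$

where the infimum is over finite sums $Q=\sum_iQ^{(i)}$ of homogeneous polynomials of the same degree. Then $\|f\|_\sharp=\sum_m\|f_m\|_\sharp$ is a submultiplicative seminorm. The characters of the Banach algebra that it defines are exactly the evaluations at points of $K^\sharp$. Gelfand's spectral radius formula therefore gives $\|\Lambda^N\|_\sharp^{2/N}\to c_K(\Delta)$.

Take $c'>c_K(\Delta)$. For some $N$, we can then write $\Lambda^N=\sum_if^{(i)}$ with $\deg f^{(i)}\le N$ and

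$$\sum_i\sqrt{\|f^{(i)}\|_K\,\|f^{(i)}_N\|_B}<c'^{N/2}. \tag{18}$$

Here one extra polynomial of degree below $N$ cancels the lower-order terms, and it contributes zero to (18).

For $\deg f\le k$ and $A\ge1$, set

$$U_k(f)=\sup_\zeta\frac{|f(\zeta)|}{(1+A\operatorname{dist}(\zeta,K))^k},\qquad V_k(f)=\sup_\zeta\frac{|f(\zeta)|}{(A+|\zeta|)^k}.$$

Both are submultiplicative, with the indices adding. As $A\to\infty$, they tend to $\|f\|_K$ and $\|f_k\|_B$. We can thus fix $A$ so that $\sum_iU_N(f^{(i)})^tV_N(f^{(i)})^{1-t}<c'^{N/2}$ for all $t$ near $1/2$.

Take $K=K_j$, and let $T_j$ be any mixture of the states $\tau_x^\nu$ with $x\in S_j$. Let $[f]$ be the vector satisfying $\langle[f]|\psi_j(\zeta)\rangle=f(\zeta)$. With $g\sim\mathcal{CN}(0,I/(E\epsilon^2))$,

$$\|[f]\|^2=\mathbb E|f(g)|^2,\qquad \|T_j^{1/2}[f]\|^2\le\max_{\zeta\in K}\mathbb E|f(\zeta+\sqrt\nu g)|^2.$$

Put $s_k=(\mathbb E|g|^{2k})^{1/2k}$, so that $E\epsilon^2s_k^2=[(k+n-1)!/(n-1)!]^{1/k}\sim k/e$. Hölder's and Minkowski's inequalities give

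$$\|T_j^{t/2}[f]\|\le U_k(f)^tV_k(f)^{1-t}h_k^k,\qquad h_k=(1+A\sqrt\nu s_k)^t(A+s_k)^{1-t}.$$

Let $\beta$ be a multi-index with $|\beta|=b\le k$. The polynomial $\Lambda^{k-b}\zeta^\beta$ is a power of $\Lambda^N$ times fewer than $N+b$ linear factors. Expanding that power in the $f^{(i)}$, we obtain

$$\|T_j^{t/2}[\Lambda^{k-b}\zeta^\beta]\|\le C^{1+b}\big(\sqrt{c_j'}\,h_k\big)^k. \tag{19}$$

We apply this to $\operatorname{Tr}T_0^tT_1^{1-t}=\|T_1^{(1-t)/2}T_0^{t/2}\|_2^2$. Between the two factors, insert the resolutions of the identity by displaced total photon numbers $l$ and $k$. The kernel of the $(l,k)$ term is the part of (17) of degree $l$ in $\bar\omega$ and degree $k$ in $\zeta$. It is the following finite sum of rank-one kernels:

$$e^{-ED^2/2}\sum_{\beta}\frac{(-1)^{l-b}(E\epsilon)^{k+l}E^{-b}}{(k-b)!\,(l-b)!\,\beta!}\ \overline{\Lambda(\omega)^{l-b}\omega^\beta}\ \Lambda(\zeta)^{k-b}\zeta^\beta .$$

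Use (19), $\sum_{|\beta|=b}1/\beta!=n^b/b!$, and

$$\sum_b\binom kb\binom lb\,b!\,(C^2/E)^b\le\big(1+C\sqrt{k/E}\big)^k\big(1+C\sqrt{l/E}\big)^l,$$

which follows from $b!\le(kl)^{b/2}$. The triangle inequality yields

$$\operatorname{Tr}T_0^tT_1^{1-t}\le Ce^{-ED^2}\Sigma_0^2\Sigma_1^2,\qquad \Sigma_j=\sum_k\frac{\big[E\epsilon\sqrt{c_j'}\,h_k\,(1+C\sqrt{k/E})\big]^k}{k!}, \tag{20}$$

where $h_k$ is taken with exponent $t_0=t$ in $\Sigma_0$ and $t_1=1-t$ in $\Sigma_1$.

Choose $t$ so that $\epsilon^{(2t-1)/3}=(c_1'/c_0')^{1/4}$. This makes $t\to1/2$. Put $u_*=(c_0'c_1')^{1/3}$ and $k=uE\epsilon^{2/3}$, and suppose that $\nu=o(\epsilon^{4/3})$. For any $\eta>0$, once $\epsilon$ is small and $E$ is large, the $k$th root of the $k$th term of $\Sigma_j$ is at most

$$R(u)=\frac{e\,u_*^{3/4}}{u}\,\big(1+\eta+\eta\sqrt u\big)^{1+t_j}\big(\eta+(1+\eta)\sqrt{u/e}\big)^{1-t_j}.$$

For small $\eta$, we have $R(u)\le1/2$ beyond a fixed value of $u$, so those terms have a bounded sum. Near zero, $R(u)\le C/u$. On compact subsets of $(0,\infty)$, $R(u)$ tends uniformly to $(eu_*/u)^{3/4}$ as $\eta\to0$ and $t_j\to1/2$.

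The maximum of $\frac34u\ln(eu_*/u)$ is $\frac34u_*$. Hence $\ln\Sigma_j\le(\frac34u_*+o(1))E\epsilon^{2/3}$. Letting $c_j'\downarrow c_j$ gives, uniformly over the mixtures,

$$\inf_t\operatorname{Tr}T_0^tT_1^{1-t}\le\exp\!\big(-E\big[D^2-3(\epsilon^2c_0c_1)^{1/3}-o(\epsilon^{2/3})\big]\big). \tag{21}$$

### B. Lower bound on the error probability

For the converse we assume that each $K=K_j$ is *radially regular*. This means that for every $\eta>0$ there is a complex neighborhood of $\lambda=1$ on which

$$\|f\|_{\lambda K}\le e^{\eta\deg f}\|f\|_K\quad\text{for all polynomials } f. \tag{22}$$

Every compact set that is star-shaped about $0$ has this property. To see it, apply the Bernstein–Walsh inequality on $[0,1]$ to $\lambda\mapsto f(\lambda\zeta)$ for each $\zeta\in K$.

It suffices to bound $p=p_E(0)$. We may assume that $c_0c_1>0$, since otherwise the bound $\Xi\le(D+2\epsilon)^2$ already matches (21). We will construct superpositions from the two classes that have very small norms but a comparatively large overlap.

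Let $\sigma_j$ be complex measures on $K_j$ of total variation at most one. Put

$$\phi_{j\beta}=\int\zeta^\beta\psi_j(\zeta)\,d\sigma_j,\qquad I_j=\int e^{(-1)^jE\epsilon\Lambda}\,d\sigma_j .$$

Multiplying (17) by $e^{-E\epsilon^2\omega^\dagger\zeta}$ and integrating gives

$$e^{-ED^2/2}|I_0I_1|=\Big|\sum_\beta\frac{(-E\epsilon^2)^{|\beta|}}{\beta!}\langle\phi_{1\beta}|\phi_{0\beta}\rangle\Big|.$$

By (10), each overlap is at most $\sqrt p\,e^{E\epsilon^2/2}(\|\phi_{0\beta}\|+\|\phi_{1\beta}\|)$ in modulus.

Let $\theta_{ji}$ be the maximum of $|\int Q\,d\sigma_j|$ over homogeneous $Q$ of degree $i$ with $\|Q\|_B\le1$. Expanding in photon number gives $\|\phi_{j\beta}\|\le\sum_i\theta_{j,i+|\beta|}(E\epsilon^2)^{i/2}/\sqrt{i!}$. We sum over $\beta$, group terms by total degree, and use $1/(i-b)!\le i^b/i!$. The result is

$$\sqrt p\ge e^{-E(D^2+\epsilon^2)/2}\frac{|I_0I_1|}{Z_0+Z_1},\qquad Z_j=\sum_i\theta_{ji}\frac{(E\epsilon^2)^{i/2}}{\sqrt{i!}}\,e^{n\epsilon\sqrt{Ei}}. \tag{23}$$

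We now choose the measures. Set $m=\lfloor E(\epsilon^2c_0c_1)^{1/3}\rfloor$, fix $\eta>0$, and drop the index $j$.

*A functional in degree $m$.* The homogeneous polynomials of degree $m$ form a space whose dimension is polynomial in $m$. By John's theorem, it carries Hermitian seminorms $H_B\le\|\cdot\|_B$ and $H_*\le\|\cdot\|_*$ that are within polynomial factors of equality. Expand $\Lambda^m=\sum_iQ^{(i)}$ along a basis orthogonal for both. Evaluating at a maximizer in (16) gives

$$c^{m/2}\le\sum_i\sqrt{\|Q^{(i)}\|_B\|Q^{(i)}\|_*}.$$

Hence for some $i$, the numbers $\alpha_B=H_B(Q^{(i)})$ and $\alpha_*=H_*(Q^{(i)})$ satisfy

$$\alpha_B\alpha_*\ge c^m/\operatorname{poly}(m). \tag{24}$$

Both are at most $D^m$ by orthogonality, so both lie between $C^{-m}$ and $C^m$.

Let $\ell$ be the coordinate functional with $\ell(Q^{(i)})=1$. For $m/2\le k\le m$, define $\ell_k(Q)=\ell(\Lambda^{m-k}Q)$ on homogeneous polynomials of degree $k$. Then

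$$\ell_k(\Lambda^k)=1,\qquad |\ell_k(Q)|\le D^{m-k}\min\big(\|Q\|_B/\alpha_B,\ \|Q\|_*/\alpha_*\big).$$

*Suppressing the neighboring degrees.* Let $\deg f\le k+d$. The polynomial

$$\frac1{d!}\,\partial_\lambda^d\big[\lambda^{k+d}f(\zeta/\lambda)\big]_{\lambda=1}=\sum_{i\le k}\binom{k+d-i}{d}f_i(\zeta)$$

has degree at most $k$, and its part of degree $k$ is $f_k$. By (22) and Cauchy's estimate on a small circle $|\lambda-1|=\rho$, its modulus on $K$ is at most $\rho^{-d}e^{\eta(k+d)/4}\|f\|_K$. There is thus a $\vartheta>0$, depending only on $K$ and $\eta$, such that

$$\|f_k\|_*\le e^{\eta k}\|f\|_K\qquad\text{whenever }\deg f\le(1+\vartheta)k. \tag{25}$$

On these polynomials, the functional $f\mapsto\alpha_*D^{k-m}e^{-\eta k}\ell_k(f_k)$ is bounded by $\|f\|_K$. The Hahn–Banach and Riesz theorems represent it by a measure $\sigma$ on $K$ of total variation at most one. Its moments satisfy $\theta_k\le\alpha_*/\alpha_B$ and $\theta_i=0$ for every other $i\le(1+\vartheta)k$. All of them satisfy $\theta_i\le1$.

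Consider the series for $I$ and $Z$ with the moments replaced by these unit bounds. Beyond degree $k$, successive terms decrease by factors $O(\epsilon^{1/3})$. The tails beyond degree $(1+\vartheta)k$ are therefore smaller than the degree-$k$ expressions below by a factor $C^m(C\epsilon^{1/3})^{\vartheta k}$. For small $\epsilon$ and large $E$, it follows that

$$|I|\ge\tfrac12\alpha_*D^{k-m}e^{-\eta m}\frac{(E\epsilon)^k}{k!},\qquad Z\le\bar Z:=2\frac{\alpha_*}{\alpha_B}\frac{(E\epsilon^2)^{k/2}}{\sqrt{k!}}\,e^{n\epsilon\sqrt{Em}}.$$

Combining these with (24),

$$\frac{|I|^2}{\bar Z}\ge\frac{c^mD^{2(k-m)}}{\operatorname{poly}(m)}\,\frac{(E^{3/2}\epsilon)^k}{(k!)^{3/2}}\,e^{-2\eta m-n\epsilon\sqrt{Em}}. \tag{26}$$

*Balancing the two classes.* Start with $k=m$ for both, so that $\bar Z_0/\bar Z_1$ lies between $C^{-m}$ and $C^m$. Lowering $k$ by one multiplies $\bar Z$ by $\sqrt{k/(E\epsilon^2)}=\Theta(\epsilon^{-2/3})$, but changes the right side of (26) only by a bounded factor.

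Apply $O(m/\ln(1/\epsilon))$ such steps to the class with the smaller $\bar Z$, until the two agree within a factor $O(\epsilon^{-2/3})$. Then $(Z_0+Z_1)^2\le O(\epsilon^{-2/3})\bar Z_0\bar Z_1$. The number of steps, $\epsilon\sqrt{Em}$ and $E\epsilon^2$ are all $o(m)$ as $\epsilon\to0$. Eqs. (23) and (26) now give

$$p\ge e^{-ED^2}\frac{(E^3\epsilon^2c_0c_1)^m}{(m!)^3}\,e^{-(4\eta+o(1))m}=e^{-ED^2+(3-4\eta-o(1))m}. \tag{27}$$

### C. The resulting advantage

Since $\eta$ is arbitrary, (27) matches (21) for every pair of classes. We combine the pairs using (9), and then apply (8) with $\nu'=2N_S$ and $\Xi(\nu'')\le\Xi(0)$. The gap $\delta$ differs from the least center spacing by $O(\epsilon)$. This proves our main result.

**Theorem 2.** *Let $S_j=v_j+\epsilon K_j$, where the $v_j$ are distinct interior points of $B$ with least spacing $D$. Let each $K_j\subset B$ be nonempty, compact and star-shaped about $0$, or more generally radially regular. As $\epsilon\to0$ with $0<N_S=o(\epsilon^{4/3})$, the advantage (2) is*

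$$\mathcal A=4-\frac{12\,\epsilon^{2/3}}{D^2}\max_{|v_i-v_j|=D}\big[c_{K_i}(v_i-v_j)\,c_{K_j}(v_i-v_j)\big]^{1/3}+o(\epsilon^{2/3}). \tag{28}$$

*For arbitrary nonempty compact $K_j\subset B$, the right side is a lower bound.*

Since $c_{\{0\}}=0$, a pair contributes to (28) only if both of its templates are uncertain. The coefficient is explicit in two natural tolerance models.

First suppose that one complex coefficient is uncertain, so that $K=L\mathbf e$ with $L\subset\mathbb C$ and $\mathbf e$ a unit vector. Linear forms vanishing on $\mathbf e$ confine $K^\sharp$ to $\mathbb C\mathbf e$. We also have $\|f_m\|_B\ge|f_m(\mathbf e)|$, with equality for polynomials in $\mathbf e^\dagger\zeta$. Hence $\lambda\mathbf e\in K^\sharp$ exactly when $|\lambda|^2\le\|f\|_L^{1/\deg f}$ for all nonconstant monic $f$. The infimum of the right side is the logarithmic capacity of $L$ [17, Sec. 5.5], so

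$$c_{L\mathbf e}(\Delta)=\operatorname{cap}(L)\,|\Delta^\dagger\mathbf e|^2. \tag{29}$$

For example, give each of two targets the segment $L=[-1,1]$, of capacity $1/2$, along $\mathbf e=i\Delta/D$. Then $\delta=D$, so the CI exponent (3) is unchanged. Nevertheless $\mathcal A=4-12(\epsilon/2D)^{2/3}+o(\epsilon^{2/3})$.

Next let $K$ be the complex $\ell_p$ unit ball in the sorter basis, $1\le p\le\infty$, and put $1/q=1/4+1/(2p)$. Since $c_{sK}=s\,c_K$ for $s>0$, rescaling $K$ into $B$ leaves (28) unchanged. If $\|z\|_q\le1$, the vector with entries $\operatorname{sgn}(z_i)|z_i|^{q((1-s)/2+s/p)}$ lies in $B$ for $\operatorname{Re}s=0$ and in $K$ for $\operatorname{Re}s=1$. It equals $z$ at $s=1/2$. The three-lines theorem and $\|f_m\|_K\le\|f\|_K$ give $z\in K^\sharp$. If $\|z\|_q>1$, a monomial with exponents nearly proportional to $|z_i|^q$ violates (16). Thus $K^\sharp$ is the $\ell_q$ unit ball, and

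$$c_K(\Delta)=\|\Delta\|_{q'}^2,\qquad \frac1{q'}=\frac34-\frac1{2p}. \tag{30}$$

The case $p=2$ agrees with the expansion of (15). If every sorter coefficient of two targets is known to within $\epsilon$, then $p=\infty$ and the leading loss in (28) is $12\,\epsilon^{2/3}D^{-2}\sum_i|\Delta_i|^{4/3}$.

## VI. Analysis for a Library Disclosed After the Measurement

Fix $0<\delta<1$. The receiver now makes a joint measurement with any finite number of outcomes. It is then told two templates in $B$ at distance at least $\delta$, one of which is correct, and must decide from its record. We take the worst case over all such pairs. Eqs. (3) and (7) still apply, because the measurement and conversions used there do not depend on the library. Finely quantized heterodyne detection of $\tau_x^\nu$ gives $\Xi(\nu)\ge\delta^2/[4(1+\nu)]$.

For the converse, fix $0<\nu''<\nu$ and $\delta<\delta'<1$. Let $x$ range over the unit disk of one complex line through the origin. Normal ordering gives

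$$\tau_x^{\nu''}=e^{-E|x|^2/(1+\nu'')}X_xX_x^\dagger,\qquad X_x=e^{\sqrt E\,x\cdot\hat a^\dagger/(1+\nu'')}\big(\tau_0^{\nu''}\big)^{1/2}.$$

For an outcome $y$ with $\Pi_y\ne0$, put $P_y(x)=\operatorname{Tr}\tau_x^{\nu''}\Pi_y>0$. Since $X_x$ is holomorphic in $x$, the function $\ln\|\Pi_y^{1/2}X_x\|_2^2$ is subharmonic. Therefore

$$\varphi(x)=\frac{\delta'^2}{4}+\frac{1+\nu''}{E}\ln\frac{P_y(x)}{P_y(0)}$$

satisfies $\nabla^2\varphi\ge-4$.

Let $\Omega$ be the component of $\{\varphi>0\}$ in the open disk that contains $0$. Suppose that its diameter is less than $\delta'$. Then $\Omega$ stays away from the unit circle, so $\varphi=0$ on $\partial\Omega$. Talenti's comparison theorem [18] states that a function with zero boundary values and $\nabla^2\varphi\ge-4$ on a bounded planar domain is at most $\operatorname{area}(\Omega)/\pi$. The isodiametric inequality would then give $\varphi(0)<\delta'^2/4$, which is false. Hence there are two points at distance at least $\delta'$ at both of which

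$$P_y(x)\ge e^{-E\delta'^2/[4(1+\nu'')]}\,P_y(0).$$

Round these points to a fixed finite $h$-net of the disk, with $2h<\delta'-\delta$. By (5), the same bound holds for $\tau^\nu$ at the rounded points, up to a constant and a factor $e^{-Eh^2/(\nu-\nu'')}$. Since $\sum_yP_y(0)=1$, the outcomes assigned to some one pair of net points carry a fixed share of that sum.

The error for this pair is at least half the sum, over outcomes, of the smaller of its two probabilities. Letting $h\to0$, then $\nu''\uparrow\nu$ and $\delta'\downarrow\delta$, gives $\Xi(\nu)=\delta^2/[4(1+\nu)]$. With (8), this proves the following.

**Theorem 3.** *Suppose that a two-target library in $B$, with spacing at least $\delta\in(0,1)$, is disclosed only after the measurement. For the worst-case error over such libraries, the advantage (2) equals $1$ at every $N_S>0$.*

## VII. Conclusion

At high loss and high background, the factor of four of [5] depends sensitively on knowledge of the templates. For star-shaped tolerances of size $\epsilon$ and brightness $o(\epsilon^{4/3})$, the leading correction is the $\epsilon^{2/3}$ term in (28). A quantum receiver that treats every admissible template correctly is also constrained on their superpositions. These include states with of order $E\epsilon^{2/3}$ photons about the nominal template, whose overlap with the other class is exponentially larger than that of any admissible state.

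Our results concern asymptotic exponents for the GQI and CI transmitters, with fixed numbers of sorted modes and classes. We have not determined whether another transmitter is less sensitive to template errors, or how to build the receivers of Sections IV and V optically.
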